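# Baum–Welch Attains the Fully Observed Rate for Well-Separated Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a hidden Markov model with $k$ states from one sequence. The standard method is the Baum–Welch algorithm, whose finite-sample convergence had been established for a symmetric Gaussian model with two states (Yang, Balakrishnan and Wainwright, 2017). We prove local convergence for any number of states. Suppose that every allowed transition has probability at least $a$, and that the emissions are unit Gaussians with means separated by $\Omega(\sqrt{\log(2/a)})$. Then Baum–Welch converges linearly to the accuracy of the estimator that sees the hidden states. This separation is optimal in order and does not depend on $k$. In particular, a constant separation suffices when $a$ is constant, whereas a mixture of $k$ Gaussians needs $\Omega(\sqrt{\log k})$. The result uses no mixing time, rank condition or sample splitting. It holds for regular exponential families, including Gaussians with unknown covariances. For unit Gaussians at the same separation, we also show that polynomially many observations determine the transition graph and a valid starting point.

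## 1 Introduction

Fitting a hidden Markov model (HMM) to one long sequence is a basic task in unsupervised learning. A Markov chain $Z_1,\dots,Z_n$ moves among $k$ states according to a transition matrix $A^*$, and we observe only the emissions $X_t\sim f_{Z_t}$. The leading example has $f_i=\mathcal N(\mu_i^*,I_d)$, with separation $\Delta=\min_{i\ne j}\|\mu_i^*-\mu_j^*\|$. We want to estimate the emissions and $A^*$. The natural benchmark is the *fully observed* estimator, which knows the hidden path. If state $i$ is visited $n_i$ times, it finds $\mu_i^*$ with error about $\sqrt{d/n_i}$.

When all rows of $A^*$ are equal, the model is a Gaussian mixture, and the role of separation is well understood. For balanced weights, polynomial sample complexity requires $\Delta=\Omega(\sqrt{\log k})$ (Regev and Vijayaraghavan, 2017). At that separation the EM algorithm converges locally and nearly attains the benchmark (Kwon and Caramanis, 2020).

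Much less is known when the states are dependent. In this case EM is the Baum–Welch algorithm (Baum et al., 1970). Yang, Balakrishnan and Wainwright (2017) gave sufficient conditions for its local convergence and verified them for one model: two states, means $\pm\mu$, and a symmetric transition matrix satisfying a mixing condition. This leaves open how much separation Baum–Welch needs with many states, and whether it then attains the benchmark. One difficulty is that every weight in the E-step depends on the whole sequence. The usual control of this dependence requires all transition probabilities to be positive, which excludes the sparse transition graphs common in applications.

**Main Contributions.** We answer the question in terms of a lower bound $a$ on the nonzero transition probabilities.

- We show that Baum–Welch, run on the true transition graph, converges linearly if $\Delta\ge C\sqrt{\log(2/a)}$. The initial means may be off by a constant fraction of $\Delta$, and the initial transitions may be uniform on the graph. Once each state has been visited polynomially many times, the error is of the fully observed order. For dense chains with $a=k^{-O(1)}$, the separation is $O(\sqrt{\log k})$ and the graph is simply the complete one. For constant $a$, the separation is a constant, however large $k$ is.

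- The same theorem covers exponential-family emissions whose pairwise overlaps are polynomially small in $a$. This includes Gaussians with arbitrary unknown covariances. We need no upper bound on distances between means or on condition numbers.

- For irreducible chains with unit Gaussian emissions, we remove the need to know the graph or a starting point. If each state occupies a fraction $\pi$ of the sequence, then $\tilde O(d/(\pi\epsilon^2))+\mathrm{poly}(d/(a\pi))$ observations give every mean to accuracy $\epsilon$. The first term is necessary even with the path revealed. We also show that the separation cannot be reduced to $o(\sqrt{\log(1/a)})$. Our initialization step is not computationally efficient.

### 1.1 Prior Art

**Likelihood Methods for HMMs.** Baum et al. (1970) proved that each iteration increases the likelihood. Bickel, Ritov and Rydén (1998) proved asymptotic normality of the maximum likelihood estimator. Neither result describes the iterates at a given sample size. The closest work to ours is Yang et al. (2017), which extends the framework of Balakrishnan, Wainwright and Yu (2017) by truncating the E-step to a window set by the mixing rate. To our knowledge, no earlier analysis gives the separation that Baum–Welch needs as the number of states grows.

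**EM for Mixtures.** Kwon and Caramanis (2020) and Segol and Nadler (2021) proved local convergence for spherical Gaussians at separation of order $\sqrt{\log k}$. Random initialization can fail in high dimension even at much larger separation (Zhang et al., 2026). Section 4 uses a scheme of Regev and Vijayaraghavan (2017) and Kwon and Caramanis (2020): estimate a density, extract coarse means, and refine them locally.

**Spectral and Moment-Based Methods.** Learning general HMMs is as hard as learning noisy parities (Mossel and Roch, 2006). Spectral methods need no initialization, but they assume rank conditions, and their errors depend on the corresponding singular values (Hsu, Kakade and Zhang, 2012; Anandkumar, Hsu and Kakade, 2012). Sharan et al. (2017) use sparse, well-conditioned transitions to learn certain overcomplete discrete HMMs. Kontorovich, Nadler and Weiss (2013) first fit a mixture to the marginal law of $X_t$. That step inherits the $\sqrt{\log k}$ barrier.

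**Statistical Limits.** Sharp results are available for two states (Zhang and Weinberger, 2022; Abraham, Gassiat and Naulet, 2023; Kaddouri and Ndaoud, 2026). Pham et al. (2026) give separation-dependent bounds for more states, with constants that may depend on $k$.

### 1.2 Outline of the Proofs

**Analysis of the E-Step.** We compare the true path with a path drawn from the posterior at the current estimate. They differ on a set of intervals, which we call detours. The true path is itself a draw from the true posterior, a fact known as the Nishimori identity (Nishimori, 2001). Exchanging the two paths on a detour, as in disagreement percolation (van den Berg, 1993), gives an exact formula for the error of the E-step. Detours are the error events of Forney (1972), and we count them by the contour argument of Peierls (1936). At most $a^{-\ell}$ detours of length $\ell$ leave the true path at a given time. This is why $1/a$ replaces $k$.

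**Finite-Sample Analysis.** Given the path, disjoint detours involve independent observations. We use this to obtain an exponential inequality that gives contraction and concentration together. It is strong enough for a union bound over all parameters in the basin, so the data can be reused in every iteration.

**Learning without an Initializer.** Suppose two separated HMMs have nearly the same law on short windows. We show that after suitable observations both are confident about the current state. Their predictions are then mixtures with at most $1/a$ significant components, which can be matched. The matching propagates along edges to the whole graph.

## 2 Preliminaries and Notation

Let $E\subseteq[k]^2$ be a directed graph. We assume $A^*_{ij}\ge a$ on $E$ and $A^*_{ij}=0$ off $E$. Each out-degree $b_i$ is therefore at most $1/a$. The law of $Z_1$ is arbitrary. A *path* is a walk in $E$. Let $n_i$ be the number of visits of $Z=(Z_1,\dots,Z_n)$ to state $i$, and let $n_{\min}=\min_i n_i$.

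The emissions lie in a minimal exponential family of dimension $m$. For the analysis, we center and whiten its sufficient statistic under $f_i$ and call the result $T_i$. Members of the family then have the form
$$f_{i,v}(x)=f_i(x)\exp\big(\langle v,T_i(x)\rangle-\psi_i(v)\big).$$
We assume that for some $r_0\in(0,\infty]$ and $\rho\in(0,1)$,
$$\tfrac12I\preceq\nabla^2\psi_i(v)\preceq2I\quad(\|v\|\le r_0),\qquad\qquad\int\sqrt{f_if_j}\le\rho\quad(i\ne j).\tag{1}$$
On this ball, $\mathrm{KL}(f_i\|f_{i,v})=\psi_i(v)$ lies between $\|v\|^2/4$ and $\|v\|^2$. We call $\rho$ the *overlap*. For unit Gaussians we have $m=d$, $v=\mu-\mu_i^*$, $r_0=\infty$ and $\rho=e^{-\Delta^2/8}$.

A parameter is $\theta=(v_1,\dots,v_k,A)$, where $A$ is stochastic and supported on $E$. The truth is $\theta^*=(0,\dots,0,A^*)$. One Baum–Welch iteration has two steps.

- **E-step.** Compute the posterior $q$ of the path given $X=(X_1,\dots,X_n)$ under $\theta$, using a uniform law for the first state.
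- **M-step.** Define $\theta^+$ by
$$\nabla\psi_i(v_i^+)=\frac{\sum_tq(z_t=i)T_i(X_t)}{\sum_tq(z_t=i)},\qquad A^+_{ij}=\frac{\sum_{t<n}q(z_t=i,z_{t+1}=j)}{\sum_{t<n}q(z_t=i)}.$$

This is the usual update written in our coordinates. The fully observed estimator $\hat\theta$ is the M-step applied to the point mass at $Z$.

We measure the error at state $i$ by
$$D_i(\theta,\theta')^2=\|v_i-v_i'\|^2+\sum_{j:(i,j)\in E}\frac{(A_{ij}-A_{ij}')^2}{A^*_{ij}}.$$
The basin of radius $r$ is
$$\Theta_r=\{\theta:\ \|v_i\|\le r\text{ for all }i,\ \ A_{ij}\ge a/2\text{ on }E\}.$$
Uniform transitions on $E$ satisfy the second condition. Put $p_i=m+1+b_i$ and $p=\sum_ip_i$, which is essentially the number of parameters. Vector norms $\|\cdot\|$ are Euclidean, and $\lesssim$ hides universal constants.

## 3 Convergence Analysis of the Baum–Welch Algorithm

Our main result bounds the distance from the iterates to the fully observed estimator.

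**Theorem 1.** *There is a universal constant $C$ with the following property. Let $n\ge2$ and $0<r\le\min(r_0/16,n)$. Put $\kappa=\min(r,\sqrt a)$ and $H=1+r^2+\log(2/\kappa^2)$, and suppose $\rho\le e^{-CH}$. With probability at least $1-1/n$, if*
$$n_{\min}\ge C\kappa^{-2}p\log n,\tag{2}$$
*then for every $\theta^{(0)}\in\Theta_r$ and every $\tau\ge1$ the iterates satisfy*
$$\max_iD_i(\theta^{(\tau)},\hat\theta)\le\rho^{(\tau-1)/5}+\rho^{1/10}\sqrt{\frac{m+\log n}{n_{\min}}}+\frac{Cp\log n}{\kappa\,n_{\min}},\tag{3}$$
$$\Big(\sum_i\frac{n_i}nD_i(\theta^{(\tau)},\hat\theta)^2\Big)^{1/2}\le\rho^{(\tau-1)/5}+\rho^{1/10}\sqrt{\frac{k(m+\log n)}n}+\frac{Cp\log n}{\kappa\sqrt{n\,n_{\min}}}.\tag{4}$$
*Moreover, $\|\hat v_i\|\lesssim\sqrt{(m+\log n)/n_i}$ and $D_i(\hat\theta,\theta^*)\lesssim\sqrt{(p_i+\log n)/n_i}$.*

In each bound, the middle term is a small fraction of the fully observed rate, and the last term is of second order. The guarantee is simultaneous over $\theta^{(0)}$, so the initializer may be computed from the same data.

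**Corollary 2.** *There are universal constants $C,c>0$ such that each of the following holds with probability at least $1-1/n$. The initial transitions are uniform on $E$, and $\tau\ge1+\log n$.*

*(a) Let the emissions be unit Gaussians with $\Delta\ge C\sqrt{\log(2/a)}$, and let $\|\mu_i^{(0)}-\mu_i^*\|\le\min(c\Delta,n)$ for all $i$. Then*
$$\max_i\|\mu_i^{(\tau)}-\mu_i^*\|^2\lesssim\frac{d+\log n}{n_{\min}}\qquad\text{if }n_{\min}\ge\frac{Cp^2\log^2n}{ad},$$
$$\sum_i\frac{n_i}n\|\mu_i^{(\tau)}-\mu_i^*\|^2\lesssim\frac{k(d+\log n)}n\qquad\text{if }n_{\min}\ge\frac{Cp^2\log^2n}{akd}.$$

*(b) Let the emissions be Gaussians with unknown means and nonsingular covariances. Suppose $\rho\le(a/2)^C$ and $\mathrm{KL}(f_i\|f_i^{(0)})\le c$ for all $i$. Then*
$$\max_i\mathrm{KL}(f_i\|f_i^{(\tau)})\lesssim\frac{d^2+\log n}{n_{\min}}\qquad\text{if }n_{\min}\ge\frac{Cp^2\log^2n}{am}.$$

With the path revealed, the minimax risks in (a) are at least $d/n_{\min}$ and $kd/n$. The rates are thus optimal apart from the additive $\log n$ that comes with confidence $1-1/n$. For constant $a$, the second bound applies once each state has $O(kd\log^2n)$ visits.

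### 3.1 Analysis of the E-Step

We assume the hypotheses of Theorem 1. In this subsection $Z_1$ is uniform, a restriction removed in Appendix B.1.

Collect the sufficient statistics of a path $z$ into $S(z)\in\mathbb R^p$, with one block per state:
$$S_i(z)=\sum_{t:z_t=i}\Big(T_i(X_t),\ 1,\ \big(\mathbf 1\{t<n,\ z_{t+1}=j\}/\sqrt{A^*_{ij}}\big)_{j:(i,j)\in E}\Big).$$
Let $q_0$ be the true posterior. For $\lambda\in\mathbb R^p$ define
$$q_\lambda(z)\propto q_0(z)e^{\langle\lambda,S(z)\rangle},\qquad\bar S(\lambda)=\sum_zq_\lambda(z)S(z).$$
The E-step at $\theta$ computes $\bar S(\lambda(\theta))$, where
$$\lambda_i(\theta)=\Big(v_i,\ -\psi_i(v_i),\ \big(\sqrt{A^*_{ij}}\log(A_{ij}/A^*_{ij})\big)_j\Big).$$

Write the blocks of $u\in\mathbb R^p$ as $u_i=(u_i^{\rm em},u_i^{\rm oc},(u_{ij})_j)$, for emission, occupancy and transitions. Define the symmetric convex body
$$\mathcal B=\big\{u:\ \|u_i^{\rm em}\|\le r,\ \ |u_i^{\rm oc}|\le H,\ \ |u_{ij}|\le H\sqrt{A^*_{ij}}\ \text{ for all }i,j\big\}.$$
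It contains $\lambda(\theta)$ for every $\theta\in\Theta_r$, and it contains every $u$ with $\max_i\|u_i\|\le\kappa$. Every $u\in\mathcal B$ has $\|u_i\|\le2H$.

A *detour* from a path $z$ is a pair $e=(I,y)$. Here $I$ is an interval of times and $y\in[k]^I$ has $y_t\ne z_t$ for all $t\in I$. We require that the sequence $z^e$, obtained by substituting $y$ on $I$, is a path. Write
$$|e|=|I|,\qquad h_u(e)=\langle u,S(z^e)-S(z)\rangle,\qquad w_\lambda(e)=q_\lambda(z^e)/q_\lambda(z).$$
The last two quantities depend on the data only through $X_I=(X_t)_{t\in I}$.

The maximal intervals on which another path $z'$ differs from $z$ form a set of detours $\mathcal D(z,z')$. No two of these intervals are adjacent, so
$$\langle u,S(z')-S(z)\rangle=\sum_{e\in\mathcal D(z,z')}h_u(e).\tag{5}$$

Fix $\lambda$, and draw $Z'\sim q_\lambda$ independently of $Z$ given $X$. Let $\mathcal D=\mathcal D(Z,Z')$. The *orbit* of $(Z,Z')$ is the set of pairs obtained by exchanging the two paths on some of the intervals of $\mathcal D$.

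**Lemma 3.** *Given $X$ and the orbit, the orientations of the intervals are independent. Reversing the orientation of $e$ changes the sign of $h_u(e)$, and the conditional mean of $h_u(e)$ is $h_u(e)\tanh(h_\lambda(e)/2)$.*

The next lemma reduces a sum over all detours to an estimate for one.

**Lemma 4.** *Let $\varphi(e)\ge0$ depend only on $Z$, $e$ and $X_I$. Then*
$$\mathbb E\Big[\exp\sum_{e\in\mathcal D}\varphi(e)\,\Big|\,Z\Big]\le\exp\sum_e\mathbb E\big[(e^{\varphi(e)}-1)\min(1,w_\lambda(e))\,\big|\,Z\big],$$
*where the sum on the right runs over all detours from $Z$.*

For a detour $e=(I,y)$ starting at time $s$, list the states $z_t$ and $y_t$ for $t\in I$, together with $z_{s-1}$ if $s>1$. Let $c_i(e)$ count the occurrences of $i$ in this list, and put $\sigma_u(e)=\sum_ic_i(e)\|u_i\|$.

**Lemma 5.** *For all $\lambda,u,u'\in\mathcal B$,*
$$\mathbb E\big[|h_u(e)|\,|h_{u'}(e)|\,e^{|h_u(e)|}\min(1,w_\lambda(e))\,\big|\,Z\big]\le\rho^{|e|/3}\sigma_u(e)\sigma_{u'}(e).$$

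Summing the right side over the detours from $z$ gives
$$B_z(u,u')=\sum_{i,j}K_{ij}(z)\|u_i\|\|u'_j\|,\qquad K_{ij}(z)=\sum_e\rho^{|e|/3}c_i(e)c_j(e).$$
The three lemmas combine into two exponential inequalities.

**Proposition 6.** *For fixed $\lambda,u\in\mathcal B$,*
$$\mathbb E\exp\Big(\langle u,\bar S(\lambda)-\bar S(0)\rangle-\mathbb E[B_Z(u,\lambda)\mid X]\Big)\le1,\tag{6}$$
$$\mathbb E\exp\Big(\tfrac12\langle u,\bar S(0)-S(Z)\rangle-\tfrac12B_Z(u,u)\Big)\le1.\tag{7}$$

Inequality (6) controls the effect of a wrong parameter. Inequality (7) controls the effect of not seeing the path. The proofs are in Appendix A.

### 3.2 Finite-Sample Analysis

With high probability, row $i$ of $K$ sums to a small multiple of $n_i$. This turns (6) into a contraction. Put
$$\varepsilon=\rho^{1/4},\qquad x_i=p_i+\log n,\qquad s_i^*=\big(0,1,(\sqrt{A^*_{ij}})_j\big).$$
For $y\in\mathbb R^k$, let $|y|_\infty=\max_i|y_i|$ and $|y|_2=(\sum_in_iy_i^2/n)^{1/2}$. Finally, let
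$$\eta_\infty=\frac{p\log n}{\kappa\,n_{\min}},\qquad\eta_2=\frac{p\log n}{\kappa\sqrt{n\,n_{\min}}}.$$

**Proposition 7.** *For any initial law, with probability at least $1-1/n$, condition (2) implies the following.*

*(a) $\|S_i(Z)/n_i-s_i^*\|\lesssim\sqrt{x_i/n_i}$ for all $i$. For the emission coordinates alone, $x_i$ can be replaced by $m+\log n$.*

*(b) $\|\bar S_i(0)-S_i(Z)\|\lesssim\sqrt{\varepsilon n_ix_i}+x_i/\kappa$ for all $i$.*

*(c) For all $\lambda\in\mathcal B$ and $\alpha\in\{2,\infty\}$,*
$$\Big|\big(\|\bar S_i(\lambda)-\bar S_i(0)\|/n_i\big)_i\Big|_\alpha\le\varepsilon\,\big|(\|\lambda_i\|)_i\big|_\alpha+O(\eta_\alpha).$$

*The implied constants do not depend on the constant $C$ of Theorem 1.*

The M-step is Lipschitz near $s_i^*$, and Theorem 1 follows by iterating (c). The details are in Appendix B.

## 4 Sample-Optimal Learning with the Baum–Welch Algorithm

We now drop the assumption that the graph and a starting point are given.

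**Theorem 8.** *There is a universal constant $C$ with the following property. Let $A^*$ be irreducible, and let the emissions be unit Gaussians with $\Delta\ge C\sqrt{\log(2/a)}$. Let $\pi,\delta\in(0,1/2]$ and $n\ge(d/(a\pi\delta))^C$. With probability at least $1-\delta$, if $n_{\min}\ge\pi n$, then Algorithm 1 recovers $E$ up to relabeling, and its output satisfies*
$$\max_i\|\mu_i-\mu_i^*\|\lesssim\sqrt{\frac{d+\log n}{\pi n}},\qquad\max_i\sum_j|A_{ij}-A^*_{ij}|\lesssim\sqrt{\frac{d+1/a+\log n}{\pi n}}.$$

### 4.1 Initialization from Short Windows

Put $g=\log(2/a)$, $L=\lceil\log(2/\pi)/g\rceil$ and $M=e^{gL}$. Then
$$\max(2/a,2/\pi)\le M\le4/(a\pi).$$
Let $\zeta=M^{-3}/8$. Let $\mathcal H$ be the class of $k$-state HMMs with unit Gaussian emissions, squared separation at least $1100g$, nonzero transition probabilities at least $a$, and all initial probabilities at least $\pi/2$. The *window law* of such a model is the law of $(X_1,\dots,X_{2L})$. It is a mixture of at most $M^3$ unit Gaussians.

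> **Algorithm 1.** Input: $X_1,\dots,X_n$ and $k,a,\pi,\delta$.
>
> 1. Draw $N=\tilde O(M^3Ld/\zeta^2)$ windows of length $2L$, with independent uniform starting times.
> 2. Apply the density estimator of Ashtiani et al. (2018) to them, with accuracy $\zeta/4$ and failure probability $\delta/4$.
> 3. Choose any model in $\mathcal H$ whose window law is within total variation $\zeta/2$ of the estimate.
> 4. Run $\lceil1+\log n\rceil$ Baum–Welch iterations on the whole sequence, starting from this model's means and uniform transitions on its graph.

Two paths may differ at a single time, so the components of a window law need not be separated enough for mixture results to identify them. The next lemma uses the Markov structure instead.

**Lemma 9.** *Suppose two models in $\mathcal H$ have window laws within total variation $\zeta$, and one of them is irreducible. Then their graphs are isomorphic, by a bijection under which corresponding means are within distance $\sqrt{56g}$.*

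Lemma 9 and Theorem 8 are proved in Appendix C.

### 4.2 Discussion on Separation

The separation cannot be improved in order, even given an arbitrarily accurate initializer. The following is a local form of the lower bound of Regev and Vijayaraghavan (2017). Like theirs, it is proved by matching moments.

**Proposition 10.** *Let $b\ge1$ be an integer, $k=4^b$ and $0<\gamma^2\le b/(32e)$. There is a smooth family of HMMs indexed by $s\in\mathbb R$, with all initial and transition probabilities equal to $a=1/k$ and $\gamma$-separated unit Gaussian emissions in $\mathbb R^{b+1}$, such that:*

- *one coordinate of one mean equals $s$;*
- *the Fisher information per observation at $s=0$ is $J\le(16e\gamma^2/b)^{b/2}$.*

By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every estimator of that mean has worst-case squared error at least $(1-o(1))/(nJ)$ near $s=0$, as $n\to\infty$. If $\gamma=o(\sqrt{\log(1/a)})$, then $1/J=k^{\omega(1)}$. The fully observed squared error is only about $k(b+1)/n$.

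The example also shows what the order of the observations contributes. Fix $\gamma$ to be a large constant, and place the same means on a directed cycle with self-loops and $a=1/2$. Independent draws from the stationary marginal carry only $k^{-\omega(1)}$ information about $s$. The ordered sequence gives all the means to accuracy $\epsilon$ from $\tilde O(k/\epsilon^2)+\mathrm{poly}(k)$ observations, by Theorem 8.

## 5 Conclusion

Baum–Welch converges locally to the fully observed accuracy at separation of order $\sqrt{\log(2/a)}$, for any number of states, and this order is necessary in the worst case. Three questions remain. We do not know a polynomial-time initializer at this separation. Our thresholds on $n_{\min}$ are polynomial but probably not optimal. Finally, our condition deteriorates when some allowed transitions are very rare, although particular chains of that kind may need less separation.

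## Appendix A. Proofs for the E-Step

### A.1 Proof of Lemma 3

Given $X$, the pair $(Z,Z')$ has probability proportional to $q_0(Z)q_0(Z')e^{\langle\lambda,S(Z')\rangle}$.

The paths agree at the times adjacent to an interval of $\mathcal D$. Exchanging them on that interval therefore gives two paths that together use the same transitions and emissions as before. Hence $q_0(Z)q_0(Z')$ and $S(Z)+S(Z')$ are constant on the orbit. By (5), the probability on the orbit is proportional to $\prod_{e\in\mathcal D}e^{h_\lambda(e)/2}$.

An exchange on $e$ negates $h_u(e)$ and $h_\lambda(e)$ and leaves the other terms unchanged. The orientations are thus independent, with weights $e^{\pm h_\lambda(e)/2}$. This gives the stated mean. ∎

### A.2 Proof of Lemma 4

Fix $Z$ and $X$. Let $F$ be a set of detours from $Z$ with disjoint, nonadjacent intervals. We claim that
$$q_\lambda(F\subseteq\mathcal D)\le\prod_{e\in F}\min(1,w_\lambda(e)).\tag{8}$$
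Let $F'=\{e\in F:w_\lambda(e)<1\}$. Take a path $z'$ with $F\subseteq\mathcal D(Z,z')$, and reset it to $Z$ on the intervals of $F'$. This map is injective, and it divides the probability of $z'$ by $\prod_{e\in F'}w_\lambda(e)$. The images have total probability at most one, which proves (8). The same argument applies to the posterior of any HMM and any reference path.

Now expand
$$\exp\sum_{e\in\mathcal D}\varphi(e)=\sum_{F\subseteq\mathcal D}\ \prod_{e\in F}(e^{\varphi(e)}-1).$$
Average over $Z'$ using (8), and then over $X$. Given $Z$, factors on disjoint intervals are independent. Let $\beta_e=\mathbb E[(e^{\varphi(e)}-1)\min(1,w_\lambda(e))\mid Z]$. The expectation is then at most
$$\sum_F\prod_{e\in F}\beta_e\le\prod_e(1+\beta_e)\le\exp\sum_e\beta_e.\qquad∎$$

### A.3 Proof of Lemma 5

Fix $Z=z$ and $e=(I,y)$, and let $\ell=|e|$. Write $f_z=\prod_{t\in I}f_{z_t}(x_t)$, and define $f_y$ in the same way. The detour changes at most $\ell+1\le2\ell$ transitions, so
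$$\min(1,w_\lambda)\le\sqrt{w_\lambda}\le a^{-\ell}\sqrt{f_y/f_z}\;e^{|h_\lambda|/2}.$$

The value $h_u$ depends only on the blocks with $c_i(e)>0$, so we may assume $\sigma_u,\sigma_{u'}>0$. Let $\tilde u$ equal $\kappa u/\sigma_u$ on those blocks and zero elsewhere. Then $\tilde u\in\mathcal B$ and $|h_u|\le\kappa^{-1}\sigma_ue^{|h_{\tilde u}|}$. Define $\tilde u'$ likewise.

Apply $e^{|h|}\le e^h+e^{-h}$ to each of the four exponentials. The expectation in the lemma is at most
$$16\,\kappa^{-2}a^{-\ell}\sigma_u\sigma_{u'}\sup_{\xi\in4\mathcal B}\int\sqrt{f_zf_y}\,e^{h_\xi}.$$

For $\xi\in4\mathcal B$ we have $h_\xi\le U_y-U_z+24H\ell$, where $U_y=\sum_{t\in I}\langle\xi^{\rm em}_{y_t},T_{y_t}(x_t)\rangle$ and $U_z$ is defined similarly. Indeed, there are at most $6\ell$ occupancy and transition terms, each of size at most $4H$. Hölder's inequality gives
$$\int\sqrt{f_zf_y}\,e^{U_y-U_z}\le\Big(\int\sqrt{f_zf_y}\Big)^{1/2}\Big(\int f_ye^{4U_y}\Big)^{1/4}\Big(\int f_ze^{-4U_z}\Big)^{1/4}\le\rho^{\ell/2}e^{128r^2\ell}.$$
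The last step uses (1) and $16r\le r_0$.

We have $r^2\le H$, $a^{-1}\le\kappa^{-2}\le e^H$ and $16\le e^{3H}$. The total is therefore at most $(e^{160H}\rho^{1/2})^\ell\sigma_u\sigma_{u'}$. This proves the lemma when $C\ge960$. ∎

### A.4 Proof of Proposition 6

Take $\varphi(e)=|h_u(e)|\min(1,|h_\lambda(e)|)$ and $\Phi=\sum_{e\in\mathcal D}\varphi(e)$. By (5) and Lemma 3,
$$\langle u,\bar S(\lambda)-\bar S(0)\rangle=\mathbb E\Big[\sum_{e\in\mathcal D}h_u(e)\tanh\frac{h_\lambda(e)}2\,\Big|\,X\Big]\le\mathbb E[\Phi\mid X].$$
Since $e^\varphi-1\le|h_u||h_\lambda|e^{|h_u|}$, Lemmas 4 and 5 give $\mathbb Ee^{\Phi-B_Z(u,\lambda)}\le1$. Jensen's inequality, conditionally on $X$, gives (6).

For (7), take $\lambda=0$ and $\varphi(e)=\log\cosh h_u(e)$, and define $\Phi$ accordingly. Since $\cosh h-1\le h^2e^{|h|}$, the same lemmas give $\mathbb Ee^{\Phi-B_Z(u,u)}\le1$.

Let $V=\langle u,S(Z')-S(Z)\rangle$. By Lemma 3 the orientations are now independent and uniform, and $\Phi$ is constant on the orbit. Hence $\mathbb Ee^{V-\Phi}=1$. Cauchy–Schwarz gives $\mathbb Ee^{(V-B_Z(u,u))/2}\le1$. Jensen's inequality, conditionally on $(X,Z)$, gives (7). ∎

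## Appendix B. Proofs for Finite-Sample Baum–Welch

### B.1 Proof of Proposition 7

We may assume $n\ge C\kappa^{-2}p\log n$, since otherwise (2) never holds. In particular, $k\le n$ and $H\lesssim n^2$.

Every initial law is at most $k$ times the uniform law. It therefore suffices to treat the uniform start and obtain failure probability $n^{-2}$. We use five events, each failing with probability at most $n^{-3}$. All deductions from them assume (2).

**Part (a).** Given $Z$, for a unit vector $\omega$ and $0<s\le\kappa$, condition (1) gives
$$\mathbb E\exp\Big(s\sum_{t:Z_t=i}\langle\omega,T_i(X_t)\rangle\Big)\le e^{n_is^2}.$$
Take $s=\sqrt{(m+\log n)/n_i}$. Markov's inequality and a union bound over $i$ and a $1/2$-net of the sphere give the bound on the emission coordinates.

The chain can be generated from an i.i.d. sequence of successors for each state. For one successor $Y$ of $i$, consider the vector
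$$\big(\mathbf 1\{Y=j\}/\sqrt{A^*_{ij}}-\sqrt{A^*_{ij}}\big)_j.$$
Its projection on a unit vector is centered, has variance at most $1$, and is bounded by $2/\sqrt a$. Its moment generating function is therefore at most $e^{2s^2}$ for $s\le\kappa$. The same net argument applies, with a further union bound over the number of successors used. That number is $n_i$ or $n_i-1$, and the difference contributes at most $1/n_i$. This proves (a).

For large $C$, part (a) implies that each edge $(i,j)$ is used at least $an_i/2$ times. Hence
$$\sum_{i:(i,j)\in E}n_i\le(2/a)\,n_j\qquad\text{for all }j.\tag{9}$$

**Row sums.** Let $G$ be the adjacency matrix of $E$, and let $\nu$ be the row vector of visit counts of a path $z$. We bound $\sum_{|e|=\ell}c_i(e)$ by three contributions.

- Among detours starting after time 1, occurrences of $i$ on $z$ contribute at most $(\ell+1)a^{-\ell}\nu_i$.
- Among the same detours, occurrences of $i$ at position $l$ of $y$ contribute at most $a^{-(\ell-l)}(\nu G^l)_i$.
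- Detours starting at time 1 contribute at most $2\ell ka^{-\ell}$.

Since $\sum_jc_j(e)\le3\ell$, we get
$$\sum_jK_{ij}(z)\le R_i(\nu):=\sum_{\ell\ge1}3\ell\rho^{\ell/3}a^{-\ell}\Big(2\ell\nu_i+\sum_{l=1}^\ell(\nu G^l)_i+2\ell k\Big).$$
The function $R_i$ is affine and increasing. If $\nu_j\le2n_j$ for all $j$, then (9) and $k\le n_i$ give
$$R_i(\nu)\le n_i\sum_{\ell\ge1}24\ell^2\big(2\rho^{1/3}/a^2\big)^\ell\le\varepsilon n_i\tag{10}$$
for large $C$.

**Part (b).** Apply (7) to vectors supported on block $i$ and equal to $s\omega$ there. Let $\omega$ range over a $1/2$-net of the unit sphere, and let $s$ range over $\kappa2^{-l}$ for integers $0\le l\le\log_2n$. By a union bound and (10), all these choices satisfy
$$\langle\omega,\bar S_i(0)-S_i(Z)\rangle\le\varepsilon n_is+O(x_i/s).$$
Choosing $s$ within a factor $2$ of $\min(\kappa,\sqrt{x_i/(\varepsilon n_i)})$ proves (b).

The occupancy coordinate of (b) shows that the posterior mean visit counts are at most $2n_i$. Since $R_i$ is affine, (10) also bounds the row sums of $\bar K=\mathbb E[K(Z)\mid X]$. Let $\bar B=\mathbb E[B_Z\mid X]$. The matrix $\bar K$ is symmetric and nonnegative, so
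$$\bar B(u,\lambda)\le\varepsilon\Big(\sum_in_i\|u_i\|\Big)\max_j\|\lambda_j\|,\qquad\bar B(u,\lambda)\le\varepsilon\Big(\sum_in_i\|u_i\|^2\Big)^{1/2}\Big(\sum_in_i\|\lambda_i\|^2\Big)^{1/2}.\tag{11}$$
The second bound follows from Cauchy–Schwarz.

**A Lipschitz bound.** Let $\Psi(\lambda)=\log\sum_zq_0(z)e^{\langle\lambda,S(z)\rangle}$. This function is convex, with $\Psi(0)=0$ and $\nabla\Psi=\bar S$. For $\lambda\in4\mathcal B$,
$$\mathbb Ee^{\Psi(\lambda)}=\mathbb Ee^{\langle\lambda,S(Z)\rangle}\le e^{24Hn}.$$
A $1/2$-net of $4\mathcal B$, in the norm with unit ball $4\mathcal B$, can be chosen with at most $5^p$ points. Its convex hull contains $2\mathcal B$. Markov's inequality on this net and convexity show that, with the required probability, $\Psi\le Q$ on $2\mathcal B$ for some $Q\lesssim Hn$. Also $\Psi(\lambda)\ge-\Psi(-\lambda)\ge-Q$ there.

For $\lambda,u\in\mathcal B$, it follows that $\mathbb E_{q_\lambda}e^{|\langle u,S\rangle|}\le2e^{2Q}$. Concavity of $\log^2$ on $[e,\infty)$, applied to $e^{1+|\langle u,S\rangle|}$, gives
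$$\mathbb E_{q_\lambda}\langle u,S\rangle^2\le(2Q+2)^2\lesssim n^6.$$
The derivative of $\bar S$ is the covariance of $S$ under $q_\lambda$. Hence $(u,\lambda)\mapsto\langle u,\bar S(\lambda)-\bar S(0)\rangle$ is $O(n^6)$-Lipschitz on $\mathcal B\times\mathcal B$, in the norm with unit ball $\mathcal B$. The same holds for $\bar B$, by the bound on its row sums.

**Part (c).** Apply (6) to every pair in an $n^{-7}$-net of $\mathcal B$. There are at most $(3n^7)^{2p}$ pairs. A union bound and the Lipschitz property give
$$\langle u,\bar S(\lambda)-\bar S(0)\rangle\le\bar B(u,\lambda)+O(p\log n)\qquad\text{for all }u,\lambda\in\mathcal B.$$
Let $W=\bar S(\lambda)-\bar S(0)$. For $\alpha=\infty$, take $u$ supported on block $i$, parallel to $W_i$ and of norm $\kappa$. For $\alpha=2$, take $u$ proportional to $(W_i/n_i)_i$, scaled so that $\sum_in_i\|u_i\|^2=\kappa^2n_{\min}$. In both cases $\max_i\|u_i\|\le\kappa$, so $u\in\mathcal B$. The two bounds in (11) now give (c). ∎

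### B.2 Proof of Theorem 1

**The M-step.** For state $i$, the M-step maps a block $s=(s^{\rm em},s^{\rm oc},(s_j)_j)$ to
$$v_i=(\nabla\psi_i)^{-1}(s^{\rm em}/s^{\rm oc}),\qquad\frac{A_{ij}}{\sqrt{A^*_{ij}}}=\frac{s_j}{\sum_l\sqrt{A^*_{il}}\,s_l}.$$
It is unchanged by rescaling $s$, and it maps $s_i^*$ to the true parameters.

By (1), $(\nabla\psi_i)^{-1}$ is defined and $2$-Lipschitz on the open ball of radius $r_0/2$. On $\|s-s_i^*\|\le\kappa/10$, both denominators above are at least $0.9$. The M-step is therefore $C_1$-Lipschitz from this ball into the distance $D_i$, for a universal constant $C_1\ge5$.

If $D_i(\theta,\theta^*)\le\kappa/2$ for all $i$, then $\|v_i\|\le\min(r,1)$ and $|A_{ij}/A^*_{ij}-1|\le1/2$. Consequently
$$\theta\in\Theta_r\qquad\text{and}\qquad\|\lambda_i(\theta)\|\le2D_i(\theta,\theta^*).\tag{12}$$

**The iterates stay in the basin.** Work on the event of Proposition 7, and assume (2). For any $\theta\in\Theta_r$, its three parts give
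$$\Big\|\frac{\bar S_i(\lambda(\theta))}{n_i}-s_i^*\Big\|\lesssim\varepsilon H+\frac{p\log n}{\kappa\,n_{\min}}+\sqrt{\frac{x_i}{n_i}}.$$
For large $C$, the left side is thus at most $\kappa/(2C_1)$, and so is $\|S_i(Z)/n_i-s_i^*\|$. Hence $\theta^+$ and $\hat\theta$ are both within $\kappa/2$ of $\theta^*$ in every $D_i$. By induction, (12) holds for $\theta^{(\tau)}$ for all $\tau\ge1$.

**Contraction.** Fix $\alpha\in\{2,\infty\}$, and put
$$y_\tau=\big|(D_i(\theta^{(\tau)},\hat\theta))_i\big|_\alpha,\qquad\beta=\big|(\sqrt{x_i/n_i})_i\big|_\alpha.$$
Then $y_1\le1$. Part (a) gives the stated bounds for $\hat\theta$, and in particular $|(D_i(\hat\theta,\theta^*))_i|_\alpha\lesssim\beta$. Since $\sum_ix_i\le2p\log n$, we also have $|(x_i/(\kappa n_i))_i|_\alpha\le2\eta_\alpha$.

Parts (b) and (c), together with (12) and the Lipschitz property, give
$$y_{\tau+1}\le2C_1\varepsilon\,y_\tau+O(\sqrt\varepsilon\,\beta+\eta_\alpha).$$
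For large $C$ we have $2C_1\varepsilon\le\rho^{1/5}\le1/e$. Therefore
$$y_\tau\le\rho^{(\tau-1)/5}+O(\rho^{1/8}\beta+\eta_\alpha).$$
Finally, $x_i\le3(m+\log n)/a$, and $O(\rho^{1/8}/\sqrt a)\le\rho^{1/10}$ for large $C$. This proves (3) and (4). ∎

### B.3 Proof of Corollary 2

For (a), take $r=\min(c\Delta,n)$. With $c$ small and then $C$ large, we have $r\ge1$ and $\kappa=\sqrt a$, and $\rho=e^{-\Delta^2/8}$ meets the hypothesis of Theorem 1. Each condition on $n_{\min}$ implies (2). It also makes the last term of (3) or (4), respectively, at most of the claimed order.

For (b), we verify (1). A linear function of the sufficient statistic is a quadratic polynomial. Under any Gaussian, it is distributed as a constant plus $\sum_l(\alpha_l\xi_l^2+\beta_l\xi_l)$, with independent standard normal $\xi_l$. Its second and third cumulants are
$$k_2=\sum_l(2\alpha_l^2+\beta_l^2),\qquad k_3=\sum_l(8\alpha_l^3+6\alpha_l\beta_l^2).$$
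Since $|8\alpha^3+6\alpha\beta^2|\le2\sqrt2(2\alpha^2+\beta^2)^{3/2}$, we have $|k_3|\le2\sqrt2\,k_2^{3/2}$. Thus $2\psi_i$ is standard self-concordant.

The Hessian comparison for such functions (Nesterov and Nemirovskii, 1994, Theorem 2.1.1) gives
$$(1-\sqrt2\|v\|)^2I\preceq\nabla^2\psi_i(v)\preceq(1-\sqrt2\|v\|)^{-2}I\qquad(\|v\|<1/\sqrt2).$$
So (1) holds with $r_0=1/5$. Take $r=1/80$, which gives $\kappa\gtrsim\sqrt a$ and $H\lesssim\log(2/a)$. By convexity, $\psi_i(v)\le r^2/4$ implies $\|v\|\le r$. The claim now follows from (3) and $\psi_i(v)\le\|v\|^2$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 9

We first record a fact about mixtures of unit Gaussians. Suppose $P$ has a component $f=\mathcal N(\mu,I)$ of weight at least $w$, that $P'$ has at most $K$ components, and that $\mathrm{TV}(P,P')\le w/2$. Then
$$\frac w2\le\int\min(wf,P')\le\int\sqrt{fP'}\le K\max_{\mu'}e^{-\|\mu-\mu'\|^2/8},$$
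where $\mu'$ ranges over the means of $P'$. Hence some such mean satisfies
$$\|\mu-\mu'\|^2\le8\log(2K/w).\tag{13}$$

Let the irreducible model have parameters $(\mu,A)$, and let the other have $(\mu',A')$. Put $R^2=56g$. Call paths $z,z'$ of length $L$ in the two models *matched* if
$$\sum_{t=L-\ell+1}^L\|\mu_{z_t}-\mu'_{z'_t}\|^2\le\ell R^2\qquad\text{for }\ell=1,\dots,L.$$

**Step 1: a matched pair exists.** Any path $z$ of length $2L$ has probability at least $M^{-3}$. By (13), the other model has a path $z'$ with
$$\sum_{t\le2L}\|\mu_{z_t}-\mu'_{z'_t}\|^2\le8\log(2M^6)\le LR^2.$$
Let $t^*$ maximize $\Gamma(t)=\sum_{s\le t}(R^2-\|\mu_{z_s}-\mu'_{z'_s}\|^2)$ over $0\le t\le2L$. Then $t^*R^2\ge\Gamma(t^*)\ge\Gamma(2L)\ge LR^2$, so $t^*\ge L$. By maximality, the segments of length $L$ ending at $t^*$ are matched.

**Step 2: both posteriors are confident.** Let $z,z'$ be matched and end at $i,i'$. Draw independent $X_t\sim\mathcal N(\mu_{z_t},I)$ for $t\le L$.

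By (8), the second model's posterior probability that its last state differs from $i'$ is at most $\sum_e\sqrt{w(e)}$. Here $e$ ranges over the detours from $z'$ that end at time $L$, and $w(e)$ is the posterior ratio in that model. There are at most $e^{2g\ell}$ such detours of length $\ell$, and each has prior ratio at most $e^{2g\ell}$. For $\ell=L$, both bounds use $k\le2/\pi\le e^{gL}$.

For a detour $(I,y)$, define the stacked vectors
$$\xi=(\mu'_{y_t}-\mu'_{z'_t})_{t\in I},\qquad\omega=(\mu_{z_t}-\mu'_{z'_t})_{t\in I}.$$
The square root of its emission likelihood ratio has expectation
$$e^{\langle\omega,\xi\rangle/2-\|\xi\|^2/8}\le e^{\|\omega\|^2-\|\xi\|^2/16}\le e^{(56-68)g\ell}.$$
The expected posterior error is therefore at most $\sum_{\ell\ge1}e^{-9g\ell}\le a/32$. The same bound holds for the first model and the state $i$, with $\omega=0$.

By Markov's inequality, both errors are at most $a/8$ with probability at least $1/2$. The path $z$ has probability at least $M^{-2}$. So the set $\Omega$ of histories $x_{1:L}$ on which both errors are at most $a/8$ has probability at least $M^{-2}/2$ under the first model.

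**Step 3: the matching extends.** Consider the total variation distance between the two conditional laws of $X_{L+1}$ given the history. Its average under the first model is at most $2\zeta$. Some history in $\Omega$ therefore makes it at most $4\zeta M^2\le a/4$. On that history both posteriors are confident, so
$$\mathrm{TV}\Big(\sum_jA_{ij}\mathcal N(\mu_j,I),\ \sum_{j'}A'_{i'j'}\mathcal N(\mu'_{j'},I)\Big)\le\frac a4+\frac a8+\frac a8=\frac a2.$$
Apply (13) with $w=a$ and $K=1/a$. Every successor $j$ of $i$ has a partner $j'$ among the successors of $i'$ with $\|\mu_j-\mu'_{j'}\|^2\le16g\le R^2$. The same holds with the models exchanged. Appending $(j,j')$ and deleting the first states gives another matched pair.

**Step 4: the isomorphism.** Write $i\sim i'$ if some matched pair ends at $(i,i')$. Related means are within $R$, which is less than half the separation, so the relation is one-to-one. It is nonempty by Step 1. By Step 3 and irreducibility, it covers all $k$ states of the first model, and is therefore a bijection. Step 3 also shows that it preserves edges in both directions. ∎

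### C.2 Proof of Theorem 8

We may assume $k\le1/\pi$, since otherwise $n_{\min}<\pi n$. We use the following result of Ashtiani et al. (2018). A mixture of $K$ axis-aligned Gaussians in $\mathbb R^{d'}$ can be estimated to total variation $\zeta$, with probability $1-\delta$, from $\tilde O(Kd'/\zeta^2)$ independent samples. The hidden factors are polylogarithmic in $Kd'/(\zeta\delta)$.

Let $n'=n-2L+1$. For a path $z$ of length at most $2L$, let $\hat P(z)$ be the fraction of starting times $t\le n'$ at which $Z$ follows $z$. If $z$ has length $\ell<2L$, then
$$n'\big(\hat P(z,j)-\hat P(z)A^*_{z_\ell j}\big)$$
is a sum of $n'$ martingale differences bounded by $1$. Telescoping gives, for every path of length $2L$,
$$\mathbb E\Big|\hat P(z)-\hat P(z_1)\prod_{t<2L}A^*_{z_tz_{t+1}}\Big|\le\frac{2L}{\sqrt{n'}}.$$

Let $P_Z$ be the Gaussian mixture that gives weight $\hat P(z)$ to the stacked means of $z$. Let $\theta^\circ$ be the true model with its initial law replaced by $(\hat P(i))_i$. There are at most $M^3$ paths. By Markov's inequality, $P_Z$ is within $\zeta/4$ of the window law of $\theta^\circ$, except with probability $4LM^3/(\zeta\sqrt{n'})$. If $n_{\min}\ge\pi n$, then $\hat P(i)\ge\pi/2$ for all $i$, so $\theta^\circ\in\mathcal H$.

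Given $Z$, the sampled windows can be coupled to equal $N$ independent draws from $P_Z$ unless two windows overlap. An overlap has probability at most $2LN^2/n'$. Both failure probabilities are at most $\delta/4$ when $n\ge(d/(a\pi\delta))^C$.

Thus, outside an event of probability $3\delta/4$, the condition $n_{\min}\ge\pi n$ makes $\theta^\circ$ a valid choice in Step 3 of the algorithm. Any model chosen there has window law within $\zeta$ of that of $\theta^\circ$. By Lemma 9, after relabeling it has graph $E$, and its means are within $\sqrt{56g}\le\min(c\Delta,n)$ of the truth.

Theorem 1 and Corollary 2(a) hold simultaneously for all such initializers, except with probability $1/n\le\delta/4$. Their conditions on $n_{\min}$ follow from $p\le(d+1+1/a)/\pi$ and the lower bound on $n$. This gives the bound on the means. The bound on the transitions follows from (3), because $\sum_j|A_{ij}-A^*_{ij}|\le D_i(\theta,\theta^*)$ by Cauchy–Schwarz. ∎

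### C.3 Proof of Proposition 10

By a volume comparison, the ball of radius $4\gamma$ in $\mathbb R^b$ contains $k=4^b$ points $\mu_1,\dots,\mu_k$ at pairwise distances at least $\gamma$.

The polynomials of degree at most $b$ in $b$ variables form a space of dimension $\binom{2b}b<k$. So there is a nonzero $c\in\mathbb R^k$ with $\sum_jc_jP(\mu_j)=0$ for all such polynomials $P$. Scale it so that $|c_j|\le1$ for all $j$ and some $c_j$ equals $1$. Give state $j$ the mean $(\mu_j,sc_j)\in\mathbb R^{b+1}$. The observations are then i.i.d.

Let $\phi_j$ be the density of $\mathcal N(\mu_j,I_b)$, and let $\phi$ be the standard normal density. Put $f=k^{-1}\sum_j\phi_j$ and $\tilde f=k^{-1}\sum_jc_j\phi_j$. The score at $s=0$ is $x_{b+1}\tilde f/f$. Since $|\tilde f|\le f$,
$$J=\int\frac{\tilde f^2}f\le\int|\tilde f|\le\Big(\int\frac{\tilde f^2}\phi\Big)^{1/2}=\Big(\frac1{k^2}\sum_{j,l}c_jc_le^{\langle\mu_j,\mu_l\rangle}\Big)^{1/2}.$$
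Expand the exponential. The terms of degree at most $b$ vanish by the choice of $c$. Since $16e\gamma^2/b\le1/2$,
$$J^2\le\sum_{t>b}\frac{(16\gamma^2)^t}{t!}\le\sum_{t>b}\Big(\frac{16e\gamma^2}b\Big)^t\le\Big(\frac{16e\gamma^2}b\Big)^b.\qquad∎$$
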